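# Minimax Density Estimation from Poisson Sampled Data for Smooth Processes with Transversal Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider stationary processes with integrable strong mixing coefficients whose paths lie in a sufficiently large Hölder ball of order $s+1$, $s>1$, and pass a level $x$ with speed bounded away from zero. Such a process is observed without error at the jump times in $[0,T]$ of an independent Poisson process of known rate $\lambda\ge1$. We find the minimax mean square error for the marginal density at $x$, up to constant factors, uniformly in $T$ and $\lambda$. From the sampled values alone it is $T^{-1}+(\lambda T)^{-2s/(2s+1)}$, and an estimator of delta-family type attains it. When the sampling times are also recorded, there are six regimes. At a fixed sampling rate, the times improve the order of the risk if and only if $s\ge3/2$. They give the order $1/T$ of a continuous record if and only if $s>5/2$, and at $s=5/2$ the order is $(\log\log T)/T$. No such improvement is possible under independent sampling with a fixed minimal spacing.

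AMS subject classification: Primary 62G07, Secondary 62M09, 62C20.

Keywords and Phrases: Density estimation, Poisson sampling, Minimax lower bound, Local time, Unbiased estimation.

## 1. Introduction

Castellana and Leadbetter (1986) found conditions under which the marginal density $f$ of a stationary process can be estimated from a continuous record on $[0,T]$ with mean square error of order $1/T$. Bosq and Davydov (1999) obtained this order by means of the local time. Estimation from randomly sampled data was studied by Masry (1983) and Prakasa Rao (1990). In the latter paper the process is seen at the jump times $\tau_i$ of a point process $N$, and the $\tau_i$ need not be known. For a Poisson process of rate $\lambda$, the estimator considered there is, after normalization,

$$\hat f_T(x)=\frac1{\lambda T}\int_0^T\delta_T(x-X_t)\,dN_t, \tag{1.1}$$

where $\{\delta_T\}$ is a delta-family. By Proposition 5.4 of that paper, the mean square difference between (1.1) and its continuous-record counterpart is asymptotic to $f(x)\int\delta_T^2/(\lambda T)$. For fixed $\lambda$ and $f(x)>0$, this is of larger order than $1/T$.

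The known remedy is to sample faster. For a density of smoothness $s$, kernel and related estimators regain the order $1/T$ with about $T^{1/(2s)}$ observations per unit time; see Bosq (1997), Blanke and Pumo (2003) and Lejeune (2007). For scalar diffusions observed on coarser grids, Amorino and Gloter (2022) showed that the usual nonparametric rate is minimax.

We ask how far (1.1) can be improved when the paths are smooth. Our processes are strongly mixing, have paths of Hölder order $s+1>2$, and cross $x$ with speed bounded below (Definition 2.1). Their densities have smoothness $s$ near $x$. The lower bounds require the radius of the class to be large enough.

If the $\tau_i$ are unknown, the order of (1.1) cannot be improved (Theorem 6.1). If they are known, the minimax mean square error is of order $T^{-1}+\lambda^{-2s}\Phi_s(T)$ (Theorem 7.3), where

$$\Phi_s(T)=\begin{cases}T^{-2s/(2s+1)},&1<s<3/2,\\ (T\log T)^{-3/4},&s=3/2,\\ T^{-s/2},&3/2<s<2,\\ T^{-1}\log T,&2\le s<5/2,\\ T^{-1}\log\log T,&s=5/2,\\ T^{-1},&s>5/2.\end{cases} \tag{1.2}$$

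Thus for $s>5/2$, one Poisson observation per unit time is as good in order as the whole path. For $s=2$, recording the times lowers the sampling rate needed for the order $1/T$ from $T^{1/4}$ to $(\log T)^{1/4}$. The gain at a fixed rate comes from rare clusters of four or five observations around a crossing, and it is absent under periodic sampling (Theorem 8.1).

That random designs can be more informative than grids is known in spectral analysis (Shapiro and Silverman (1960)) and in variance estimation (Shen et al. (2020), Aronow and Lopatto (2026)). Our estimator removes bias by reweighting the terms of a telescoping sum, an idea used in simulation by McLeish (2011) and Rhee and Glynn (2015). Here the design cannot be chosen, and the weights must be computed without knowing when the crossing occurred. The lower bounds use Le Cam's method.

## 2. Preliminaries

Fix $x\in\mathbb R$, $s>1$ and $L\ge1$. Put $d=\lceil s\rceil$ and $\gamma=s+1-d\in(0,1]$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $s$ and $L$. Throughout, $T\ge32$ and $\lambda\ge1$.

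**Definition 2.1.** The class $\mathcal C(s,L)$ consists of the strictly stationary real processes $\{X_t,\,t\in\mathbb R\}$ with the following properties.

(A1) Every path satisfies $|X_t^{(j)}|\le L$ for $1\le j\le d$, and $|X^{(d)}_t-X^{(d)}_u|\le L|t-u|^\gamma$.

(A2) $|X'_t|\ge1/L$ whenever $|X_t-x|\le1/L$.

(A3) The strong mixing coefficients satisfy $\int_0^\infty\alpha(t)\,dt\le L$.

A time $z$ with $X_z=x$ is called a *crossing*. Let $\kappa=1/(2L^2)$ and $U=(x-\kappa/L,\,x+\kappa/L)$.

**Lemma 2.1.** Let $X\in\mathcal C(s,L)$.

(i) The intervals $[z-\kappa,z+\kappa]$ around the crossings are disjoint and cover $\{t:X_t\in U\}$. On each of them $X$ has an inverse $g_z$, whose domain contains $U$. The derivatives of $g_z$ of orders $1,\dots,d$ and the $\gamma$-Hölder constant of $g_z^{(d)}$ are bounded by $C$.

(ii) On $U$, the law of $X_0$ has the density $f(y)=E\sum_{z\in[0,1)}|g_z'(y)|$, whose Hölder norm of order $s$ is at most $C$.

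(iii) The continuous-record estimator $f_T^*=T^{-1}\sum_{z\in[0,T)}|X_z'|^{-1}$ satisfies $E(f_T^*-f(x))^2\le C/T$.

**Proof.** Within distance $2\kappa$ of a crossing we have $|X-x|\le1/L$. So $X$ is monotone there, with $1/L\le|X'|\le L$. The same holds within distance $\kappa$ of any $t$ with $X_t\in U$, and this forces a crossing within that distance. The formulas for the derivatives of an inverse function complete the proof of (i).

If $\varphi$ is bounded and vanishes off $U$, then $\int_0^T\varphi(X_t)dt$ differs from $\sum_{z\in[0,T)}\int\varphi|g_z'|$ by at most $2L\int|\varphi|$. Take expectations, divide by $T$ and let $T\to\infty$. This gives the formula in (ii), and the smoothness follows from (i).

Finally, $f_T^*$ is unbiased, and $Tf_T^*$ is a sum of bounded functionals of $X$ on successive unit intervals. The inequality $|\mathrm{Cov}(Y,Z)|\le4\|Y\|_\infty\|Z\|_\infty\,\alpha$ and (A3) give (iii). ∎

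**Definition 2.2.** Let $\tau_1<\tau_2<\cdots$ be the jump times in $[0,T]$ of a Poisson process $N$ on $\mathbb R$ of rate $\lambda$, independent of $X$. Define

$$R(T,\lambda)=\inf_{\tilde f}\ \sup_{X\in\mathcal C(s,L)}E(\tilde f-f(x))^2,$$

where $\tilde f$ ranges over estimators based on the pairs $(\tau_i,X_{\tau_i})$. Define $R^\circ(T,\lambda)$ in the same way for estimators based only on the sequence $(X_{\tau_i})$. Estimators may depend on $s,L,T$ and $\lambda$.

We use two standard facts. A *run of length $n$* is a vector $\mathbf u$ that lists $n$ consecutive jump times of $N$ in any order. The multivariate Mecke formula (Last and Penrose (2018), Chapter 4) gives, for nonnegative or integrable $\Psi$,

$$E\sum_{\text{runs }\mathbf u}\Psi(\mathbf u)=\lambda^n\int_{\mathbb R^n}e^{-\lambda\operatorname{diam}\mathbf u}\,\Psi(\mathbf u)\,d\mathbf u. \tag{2.1}$$

Next let $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. This quantity is subadditive over products and does not increase under measurable maps. For Poisson processes with intensities $\mu_0,\mu_1$, it is at most $\int(\sqrt{\mu_0}-\sqrt{\mu_1})^2$. If $H^2\le1/4$, then every statistic $\tilde f$ and all numbers $f_0,f_1$ satisfy Le Cam's inequality (cf. Tsybakov (2009), Chapter 2)

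$$E_0(\tilde f-f_0)^2+E_1(\tilde f-f_1)^2\ge(f_1-f_0)^2/4. \tag{2.2}$$

One function governs both the upper and the lower bounds. For $0<\ell\le1$ let

$$J(\ell)=\int_\ell^2r^{-2\gamma}dr,\qquad\omega(\ell)=\frac{\ell^{d-3}}{J(\ell)},\qquad V(h)=\int_h^1\omega(\ell)\frac{d\ell}\ell .$$

We have $J(\ell)\ge c\max(1,\ell^{1-2\gamma})$, and $J(\ell')\asymp J(\ell)$ when $\ell\le\ell'\le\min(3\ell,1)$. The following table gives the order of $\omega$ and defines a resolution $h_T$.

| range of $s$ | order of $\omega(\ell)$ | $h_T$ |
|---|---|---|
| $1<s<3/2$ | $\ell^{-1}$ | $T^{-1/(2s+1)}$ |
| $s=3/2$ | $(\ell\log(2/\ell))^{-1}$ | $(T\log T)^{-1/4}$ |
| $3/2<s<2$ | $\ell^{2s-4}$ | $T^{-1/4}$ |
| $2\le s<5/2$ | $1$ | $T^{-1/(2s)}$ |
| $s=5/2$ | $1/\log(2/\ell)$ | $T^{-1/5}$ |
| $5/2<s\le3$ | $\ell^{2s-5}$ | $0$ |

In the last row $V(0)<\infty$. In each of the other rows, substitution gives $h_T\le1/2$ and

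$$h_T^{2s}\le C\Phi_s(T),\qquad V(h_T)\asymp\sum_{k\ge0:\ 2^{-k}\ge h_T}\omega(2^{-k})\asymp T\Phi_s(T), \tag{2.3}$$

$$\omega(\ell)\le CT\ell^{2s}\quad\text{for }h_T\le\ell\le1. \tag{2.4}$$

## 3. Some properties of random bisection

In this section $s\le3$, so $d\in\{2,3\}$. Fix $h\in[0,1/2]$. We describe a random search for the point $0$, whose law will supply the weights of our estimator.

Choose $\ell_0$ uniformly in $[1/2,1]$, then $b_0$ uniformly in $(0,\ell_0)$, and put $a_0=b_0-\ell_0$. Given the interval $(a_k,b_k)$, of length $\ell_k$, split it at a point $m_k$ chosen uniformly in its middle third. Let $(a_{k+1},b_{k+1})$ be the part containing $0$. Let $k^*$ be the first $k$ with $\ell_k<h$, and let $k^*=\infty$ if $h=0$.

Given all these intervals, choose independent *outer points* $v_k$ such that $v_k-b_k$ has density $\rho_{\ell_k}$, where

$$\rho_\ell(r)=\begin{cases}r^{-2\gamma}J(\ell)^{-1}\,1[\ell\le r\le2],&\ell\ge h,\\ \ell^{-1}\,1[0<r<\ell],&\ell<h.\end{cases}$$

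Put $F_k=(a_k,b_k)$ if $d=2$, and $F_k=(a_k,b_k,m_k)$ if $d=3$. The search passes through sets of $d+1$ points, changing one point at a time:

$$(F_k,v_k)\ \to\ (F_{k+1},v_k)\ \to\ (F_{k+1},v_{k+1}),\qquad k<k^*. \tag{3.1}$$

The points involved in these two moves form the vectors

$$W_k^1=(F_k,m_{k+d-2},v_k),\qquad W_k^2=(F_{k+1},v_k,v_{k+1})$$

in $\mathbb R^{d+2}$. The sign of $m_k$ tells which coordinates of $W_k^1$ form $F_{k+1}$.

Let $p_0$ be the density of $(F_0,v_0)$. For $j=1,2$, let $p_j$ be the density of the measure $\sum_kP(k<k^*,\,W_k^j\in\cdot)$. For a vector $w$ with first coordinates $a,b$, write $\ell=b-a$ and $r=\operatorname{diam}w$.

**Proposition 3.1.**

(i) Each $p_j(w)$ depends only on the differences and the signs of the coordinates of $w$. It vanishes unless $a<0<b$ and $r\le3$.

(ii) $p_0\le C$, and $p_j(w)\le C\ell^{-d-1}r^{-2\gamma}/J(\ell)$ for $j=1,2$.

(iii) $\int p_j(w)\,\omega(\ell)\,dw\le CV(h)$ for $j=1,2$.

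**Proof.** An interval $(a,b)\ni0$ arises from $(a,a+\ell')$ or from $(b-\ell',b)$, where $3\ell/2\le\ell'\le3\ell$. By induction, $(a_k,b_k)$ has density $\pi_k(b-a)$ on $\{a<0<b\}$, where

$$\pi_0(\ell)=\frac2\ell\,1[\tfrac12\le\ell\le1],\qquad\pi_{k+1}(\ell)=\int_{3\ell/2}^{3\ell}\frac6{\ell'}\,\pi_k(\ell')\,d\ell'.$$

The density of $\ell_k$ is $\ell\pi_k(\ell)$. Since $\ell_{k+1}\le2\ell_k/3$, the sequence $(\ell_k)$ visits $[3\ell/2,3\ell]$ at most twice. Summing the recursion therefore gives

$$G(\ell):=\sum_k\pi_k(\ell)\le C\ell^{-2}. \tag{3.2}$$

Let $v,v'$ denote the outer points in $w$. On $\{a<0<b\}$,

$$p_0=\beta\,\pi_0(\ell)\rho_\ell(v-b),\qquad p_1=\beta\,1[\ell\ge h]\,G(\ell)\rho_\ell(v-b),$$

$$p_2=\beta\,\rho_\ell(v'-b)\int_{3\ell/2}^{3\ell}1[\ell'\ge h]\,\frac{3G(\ell')}{\ell'}\,\{\rho_{\ell'}(v-b)+\rho_{\ell'}(v-a-\ell')\}\,d\ell'.$$

Here $\beta$ is the conditional density, given $(a,b)$, of the splitting points listed in $w$. There are $d-2$, $d-1$ and $d-2$ of these in the three cases. Each contributes a factor at most $C/\ell$, determined by differences and signs. This proves (i), and also (ii) for $p_0$ and $p_1$.

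In $p_2$, the expression in braces vanishes unless $v-a\ge\ell$, and it is at most

$$C(v-a)^{-2\gamma}/J(\ell)\le C/\ell .$$

If $\ell\ge h$, then $\rho_\ell(v'-b)$ obeys the same two bounds with $v'$ in place of $v$. Use the first bound for the larger of $v,v'$ and the second for the smaller. If $\ell<h$, then $\rho_\ell(v'-b)\le1/\ell$ and $r\le2(v-a)$. In both cases (ii) follows from (3.2).

The integral in (iii) equals $E\sum_{k<k^*}\omega(\ell_{k+j-1})$. Since $\omega(\ell_{k+1})\le C\omega(\ell_k)$, it is at most $C\int_h^1\ell G(\ell)\omega(\ell)\,d\ell\le CV(h)$. ∎

## 4. Properties of estimators

We begin with (1.1). Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,d-1$.

**Proposition 4.1.** Let $\delta_T(y)=h^{-1}K(y/h)$, with $h=(\kappa/2L)(\lambda T)^{-1/(2s+1)}$. On $\mathcal C(s,L)$,

$$E(\hat f_T(x)-f(x))^2\le C\{T^{-1}+(\lambda T)^{-2s/(2s+1)}\}.$$

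**Proof.** By Lemma 2.1(ii), the bias is at most $Ch^s$, and the expected conditional variance given $X$ is at most $C/(\lambda Th)$. The conditional mean is $T^{-1}\int_0^T\delta_T(x-X_t)dt$. By Lemma 2.1(i), the integral over a unit interval is bounded by $C$. So the conditional mean has variance at most $C/T$, by (A3). ∎

We now use the sampling times. Let $A$ be a set of $d+1$ times within distance $\kappa$ of a crossing $z$. Let $P$ be the polynomial of degree at most $d$ with $P(X_u)=u$ for $u\in A$, and put $I(A)=|P'(x)|$.

**Lemma 4.2.** Suppose that all points of $A$ lie within distance $r\le\kappa$ of $z$, and that $d$ of them lie within distance $\ell\le r$. Then

$$\big|I(A)-|X_z'|^{-1}\big|\le C\ell^{d-1}r^\gamma.$$

**Proof.** The function $e=g_z-P$ has $d+1$ zeros in the interval $X([z-r,z+r])$. By Rolle's theorem, $e^{(d)}$ vanishes somewhere in that interval. Since $P^{(d)}$ is constant, $|e^{(d)}|\le Cr^\gamma$ throughout it.

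Also $e$ has $d$ zeros in $X([z-\ell,z+\ell])$, an interval of length at most $2L\ell$ that contains $x$. Each of $e',\dots,e^{(d-1)}$ therefore has a zero there. Integrating $d-1$ times gives $|e'(x)|\le C\ell^{d-1}r^\gamma$. ∎

Let $s\le3$ and $\varepsilon=\kappa/(3\lambda)$. Place the search of Section 3 at a crossing $z$ by the map $w\mapsto z+\varepsilon w$. Let $D_0(z+\varepsilon w)$ be the value of $I$ at the initial set when $(F_0,v_0)=w$. For $j=1,2$, let $D_j(z+\varepsilon w)$ be the increment of $I$ in the $j$-th move of (3.1) when $W_k^j=w$. It does not depend on $k$. On the support of $p_j$, Lemma 4.2 gives

$$|D_0|\le C,\qquad|D_j(z+\varepsilon w)|\le C\varepsilon^s\ell^{d-1}r^\gamma\quad(j=1,2). \tag{4.1}$$

Call a run *usable* if its diameter is at most $3\varepsilon$ and $X-x$ has opposite signs at its earliest and latest times. A usable run surrounds exactly one crossing $z=z(\mathbf u)$. With $n_0=d+1$ and $n_1=n_2=d+2$, define

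$$\tilde f_T=\frac1T\sum_{j=0}^2\sum_{\mathbf u}(\lambda\varepsilon)^{-n_j}\,e^{\lambda\operatorname{diam}\mathbf u}\;p_j\Big(\frac{\mathbf u-z(\mathbf u)}\varepsilon\Big)\,D_j(\mathbf u), \tag{4.2}$$

where the inner sum is over the usable runs of length $n_j$ in $[0,T]$.

Although $z(\mathbf u)$ is unknown, (4.2) is a statistic. Indeed, $X$ is monotone along a usable run, so the observed values show on which side of $z$ each time lies. By Proposition 3.1(i), these signs and the time differences determine $p_j$. Together with the observed values, they also determine $D_j$.

**Theorem 4.3.** Let $1<s\le3$ and $0\le h\le1/2$, with $V(h)<\infty$. For every path satisfying (A1) and (A2),

$$E\big[(\tilde f_T-f_T^*)^2\mid X\big]\le\frac CT+C\lambda^{-2s}\Big\{h^{2s}+\frac{V(h)}T\Big\}.$$

Consequently $R(T,\lambda)\le C\{T^{-1}+\lambda^{-2s}\Phi_s(T)\}$ for every $s>1$.

**Proof.** Fix the path. Let $S_z$ be the sum of those terms of $T\tilde f_T$ that belong to the crossing $z$. Suppose first that $[z-\kappa,z+\kappa]\subset[0,T]$. By (2.1),

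$$ES_z=\sum_{j=0}^2\int p_j(w)D_j(z+\varepsilon w)\,dw .$$

The right side is the expected initial value of $I$ plus the expected sum of its increments along the search. That sum is absolutely bounded, by (4.1) and $\ell_k\le(2/3)^k$, and it telescopes. If $h>0$, the final set $(F_{k^*},v_{k^*})$ lies within distance $2h$ of $0$. If $h=0$, the values of $I$ converge to $|X_z'|^{-1}$. In both cases Lemma 4.2 gives

$$\big|ES_z-|X_z'|^{-1}\big|\le C(\varepsilon h)^s. \tag{4.3}$$

For any crossing, $S_z$ has at most $C$ terms. Also $\lambda\varepsilon=\kappa/3$, and $\lambda\operatorname{diam}\mathbf u\le\kappa$ for usable runs. Hence (2.1) gives $ES_z^2\le C\sum_j\int p_j^2D_j^2\,dw$. By Proposition 3.1(ii) and (4.1),

$$p_0D_0^2\le C,\qquad p_jD_j^2\le C\varepsilon^{2s}\omega(\ell)\quad(j=1,2).$$

Proposition 3.1(iii) now yields

$$ES_z^2\le C\{1+\lambda^{-2s}V(h)\}. \tag{4.4}$$

The $S_z$ depend on $N$ in disjoint intervals, so they are independent. There are at most $CT$ of them. All satisfy (4.4), and all but at most two satisfy (4.3). This proves the first assertion.

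For $s\le3$, take $h=h_T$ and use Lemma 2.1(iii) together with (2.3), or with $V(0)<\infty$ if $s>5/2$. For $s>3$, use the inclusion $\mathcal C(s,L)\subset\mathcal C(3,L)$. ∎

**Remarks 4.1.** For $s>5/2$ we may take $h=0$. Then (4.3) and (4.4) say that the local time $1/|X_z'|$ of a single crossing has an exactly unbiased estimator with finite variance, built from runs of at most five observations.

## 5. A family of pulse trains

All our lower bounds use one construction. By translation we take $x=0$.

Call a $C^\infty$ function $\eta$ on $\mathbb R$ *admissible* if it vanishes off $[-1,1]$, and if its derivatives of orders $1,\dots,d$ and the $\gamma$-Hölder constant of $\eta^{(d)}$ are bounded by $1/2$. Then $g(y)=y+\eta(y)$ is an increasing bijection of $[-1,1]$. The admissible functions form a convex set, which is closed under the rescaling $\eta\mapsto h^{s+1}\eta(\cdot/h)$ for $0<h\le1$.

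Fix a $C^\infty$ function $B$ such that $B(t)=t$ on $[-1,1]$, $B(t)=4-t$ on $[3,5]$, $|B|>1$ elsewhere, and $B=-2$ off $[-3,7]$. Let the *centres* $\sigma_i$ be those points of a unit Poisson process that have no other point within distance $10$. Attach to them independent copies $\eta_i$ of a random admissible function $\eta$, with corresponding bijections $g_i$. Define

$$X_t=\begin{cases}g_i^{-1}(t-\sigma_i)&\text{on the window }|t-\sigma_i|<1,\\ B(t-\sigma_i)&\text{on the rest of }\sigma_i+[-3,7],\\ -2&\text{elsewhere.}\end{cases}$$

This process is stationary and has smooth paths. Its values at distance more than $34$ depend on disjoint parts of the marked Poisson process, so $\alpha(t)=0$ for $t>34$. Also $|X'|\ge2/3$ wherever $|X|\le1$. Hence there is $L_0=L_0(s)$ such that $X\in\mathcal C(s,L)$ for all $L\ge L_0$, whatever the law of $\eta$. The centres have intensity $e^{-20}$, so

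$$f(0)=e^{-20}\{2+E\eta'(0)\}. \tag{5.1}$$

The *record* of a window consists of the observations made in it, with times measured from the centre if they are observed. Under Poisson sampling and given $\eta$, the recorded values $y$ form a Poisson process on $(-1,1)$ with intensity $\lambda(1+\eta')$. They occur in increasing order, at the times $y+\eta(y)$.

**Lemma 5.1.** Let $L\ge L_0$. Suppose that two laws of $\eta$ give laws of the record with $H^2\le1/(4T)$. Then the corresponding minimax risk is at least $c\{E_1\eta'(0)-E_0\eta'(0)\}^2$.

**Proof.** Condition on the centres and on the sampling times outside the windows. Their law is the same under both hypotheses. With probability at least $1/2$, no window contains $0$ or $T$. On that event the data are a function of the conditioning variables and of at most $T$ independent records. Apply (2.2) conditionally and use (5.1). ∎

Fix a $C^\infty$ function $\chi$ that equals $1$ on $[-1/2,1/2]$ and $0$ off $[-1,1]$. Put $h_k=2^{-k}$ and

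$$\psi_{j,h}(y)=h^{s+1}(y/h)^j\chi(y/h),\qquad\phi_\xi=\sum_{k=0}^{\bar k}\sum_{j=0}^d\xi_{kj}\,\psi_{j,h_k}.$$

**Lemma 5.2.** There is $c_0\in(0,1]$, independent of $\bar k$, such that $c_0\phi_\xi$ is admissible whenever $\max|\xi_{kj}|\le2$. Moreover, $\sup|\phi_\xi'|\le C|\xi|$ for every $\xi$, where $|\xi|$ is the Euclidean norm.

**Proof.** For $i\le d$ we have $|\psi_{j,h}^{(i)}|\le Ch^\gamma$, and $\sum_k h_k^\gamma<\infty$. The derivative $\psi_{j,h}^{(d+1)}$ is bounded by $Ch^{\gamma-1}$ and vanishes unless $h/2\le|y|\le h$. So $|\phi_\xi^{(d+1)}(y)|\le C|y|^{\gamma-1}$ when $\max|\xi_{kj}|\le2$. Integration bounds the Hölder constant of $\phi_\xi^{(d)}$. ∎

Let $q(u)=\cos^2(\pi u/2)\,1[|u|\le1]$. This is a probability density, and $\sqrt q$ is Lipschitz. Hence

$$H^2\big(q,\,q(\cdot-\theta)\big)\le C\theta^2\quad\text{for all real }\theta. \tag{5.2}$$

**Proposition 5.3.** If $L\ge L_0$, then $R^\circ(T,\lambda)\ge R(T,\lambda)\ge c/T$. The bound $c/T$ also holds for estimators based on the continuous record.

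**Proof.** Take $\eta=c_0\xi\psi_{1,1}$, where $\xi$ has density $q$ or $q(\cdot-cT^{-1/2})$ and $c$ is small. By (5.2), Lemma 5.1 applies even if $\xi$ is added to the record. ∎

## 6. The sampling times are not observed

**Theorem 6.1.** Let $s>1$ and $L\ge L_0(s)$. Uniformly in $T\ge32$ and $\lambda\ge1$,

$$R^\circ(T,\lambda)\asymp T^{-1}+(\lambda T)^{-2s/(2s+1)}.$$

**Proof.** Compare $\eta=0$ with $\eta=c_0\psi_{1,h}$, for which $\eta'(0)=c_0h^s$. Without the times, the record is equivalent to a Poisson process with intensity $\lambda(1+\eta')$. Thus

$$H^2\le\lambda\int\eta'^2\le C\lambda h^{2s+1}.$$

Apply Lemma 5.1 with $h=c(\lambda T)^{-1/(2s+1)}$. Propositions 4.1 and 5.3 complete the proof. ∎

## 7. The sampling times are observed

A timed observation reveals a value of $\eta$ exactly, so a deterministic perturbation is now easy to detect. We therefore make all the coefficients $\xi_{kj}$ random. The next lemma shows that, on the observed points, a change at a fine scale can be imitated by a small change at a coarser scale, unless $d+2$ observations cluster.

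Let $\mathbf y$ be a finite subset of $(-1,1)$. Let $r_1\le r_2\le\cdots$ be the moduli of its points, with $r_l=1$ if there are fewer than $l$ points. Put

$$\Gamma_k=h_k^{s+1}\,(r_{d+2}\vee h_k)^{-\gamma}\prod_{l=2}^{d+1}(r_l\vee h_k)^{-1}.$$

Let $e_k$ be the unit vector with index $(k,1)$, so that $\phi_{e_k}=\psi_{1,h_k}$.

**Lemma 7.1.** For $0\le k\le\bar k$ there is a vector $\zeta_k$, measurable in $\mathbf y$, such that $\phi_{\zeta_k}=\phi_{e_k}$ on $\mathbf y$ and

$$|\zeta_k|\le C\,1[r_1<h_k]\,\Gamma_k.$$

**Proof.** Write $h=h_k$ and $\psi=\psi_{1,h}$. For distinct points with $|y_1|\le\dots\le|y_n|$ and $n\le d+1$, the divided differences of $\psi$ satisfy

$$|\psi[y_1,\dots,y_n]|\le Ch^{s+1}\prod_{l=2}^n(|y_l|\vee h)^{-1}. \tag{7.1}$$

Indeed, the left side is zero if $|y_1|\ge h$. If $|y_n|\le2h$, the bound follows from $|\psi^{(n-1)}|\le Ch^{s+2-n}$. In the remaining case $|y_n-y_1|\ge|y_n|/2$, and (7.1) follows by induction from

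$$\psi[y_1,\dots,y_n]=\frac{\psi[y_2,\dots,y_n]-\psi[y_1,\dots,y_{n-1}]}{y_n-y_1}.$$

If $r_1\ge h$, take $\zeta_k=0$. Otherwise choose $m\ge0$ with $h_m\le r_{d+2}<2h_m$. If $m\ge k$, then $\Gamma_k\ge c$, and we take $\zeta_k=e_k$.

Suppose that $m<k$. At most $d+1$ points of $\mathbf y$ lie in $(-h_m,h_m)$. Let $P$ be the polynomial of least degree that interpolates $\psi$ at them. Then $P(y)\chi(y/h_m)=\psi(y)$ for every $y\in\mathbf y$. For $|y|\le h_m/2$ this holds because the cutoff equals one. For $h_m/2<|y|<h_m$ it holds because $P(y)=\psi(y)=0$. For $|y|\ge h_m$ both sides vanish.

Now $P\chi(\cdot/h_m)=\phi_{\zeta_k}$ for a vector $\zeta_k$ supported on the indices $(m,j)$, $0\le j\le d$. By equivalence of norms on the polynomials of degree at most $d$,

$$|\zeta_k|\le Ch_m^{-s-1}\sup_{|y|\le h_m}|P(y)|.$$

All the ratios $h_m/(r_l\vee h)$, $l\le d+2$, are at least $1/2$. Newton's interpolation formula and (7.1) therefore give

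$$\sup_{|y|\le h_m}|P(y)|\le Ch^{s+1}\prod_{l=2}^{d+1}\frac{h_m}{r_l\vee h}.$$

Since $d-s-1=-\gamma$, we obtain $|\zeta_k|\le C\Gamma_k$. ∎

We now take

$$\eta(y)=c_0\lambda^{-s-1}\phi_\xi(\lambda y).$$

Let $Q(\xi)=\prod q(\xi_{kj})$, and let $\theta=\sum_k\theta_ke_k$ with $0\le\theta_k\le1$. The vector $\xi$ has density $Q$ under hypothesis 0 and density $Q(\cdot-\theta)$ under hypothesis 1. By Lemma 5.2, $\eta$ is admissible under both. Moreover,

$$E_1\eta'(0)-E_0\eta'(0)=c_0\lambda^{-s}\sum_k\theta_kh_k^s. \tag{7.2}$$

**Proposition 7.2.** The two laws of the timed record satisfy

$$H^2\le C\sum_{k=0}^{\bar k}\frac{\theta_k^2h_k^{2s}}{\omega(h_k)} .$$

**Proof.** Observations with $|y|\ge1/\lambda$ are independent of $\xi$ and of the other observations, so they may be discarded. Multiply the remaining values by $\lambda$, and call the resulting set $\mathbf y$. Given $\xi$, it is a Poisson process on $(-1,1)$ with intensity $1+c_0\lambda^{-s}\phi_\xi'$. The record is equivalent to $\mathbf y$ together with the values of $\phi_\xi$ on $\mathbf y$.

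Let $\Pi$ be the law of the unit Poisson process on $(-1,1)$. Since $\int\phi_\xi'=0$, the conditional density of $\mathbf y$ with respect to $\Pi$ is

$$M(\xi)=\prod_{y\in\mathbf y}\{1+c_0\lambda^{-s}\phi_\xi'(y)\}.$$

We truncate each factor to $[1/2,3/2]$. This changes nothing when $\max|\xi_{kj}|\le2$.

Put $\zeta=\sum_k\theta_k\zeta_k$, so that $\phi_\zeta=\phi_\theta$ on $\mathbf y$. Under hypothesis 1, replace $\xi$ by $\xi-\theta+\zeta$. The record is unchanged, and the joint density of $(\mathbf y,\xi)$ becomes $M(\xi+\theta-\zeta)Q(\xi-\zeta)$. Under hypothesis 0 the joint density is $M(\xi)Q(\xi)$. It is enough to bound the Hellinger distance between these two densities.

Let $n$ be the number of points of $\mathbf y$. The square roots of the two densities differ by at most

$$(3/2)^{n/2}\Big\{\sqrt{Q(\xi-\zeta)}\sum_{y\in\mathbf y}|\phi'_{\theta-\zeta}(y)|+\big|\sqrt{Q(\xi-\zeta)}-\sqrt{Q(\xi)}\big|\Big\}.$$

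Square this and integrate. By (5.2), the bound $|\phi'_\zeta|\le C|\zeta|$ and the inequality $n^2(3/2)^n\le C2^n$,

$$H^2\le C\int2^n\Big\{|\zeta|^2+\sum_{y\in\mathbf y}\phi_\theta'(y)^2\Big\}\,d\Pi. \tag{7.3}$$

The measure $2^nd\Pi$ is $e^2$ times the law of a Poisson process with intensity $2$. Under it, $(r_1,\dots,r_{d+2})$ has a bounded density with respect to $\mu^{\otimes(d+2)}$, where $\mu$ is Lebesgue measure on $[0,1]$ plus a unit mass at $1$. For $h\le1$ we have

$$\int(r\vee h)^{-2}d\mu\le3/h,\qquad\int(r\vee h)^{-2\gamma}d\mu\le CJ(h).$$

Hence the norm of $\Gamma_k$ in $L^2(\mu^{\otimes(d+1)})$ satisfies $\|\Gamma_k\|^2\le Ch_k^{2s+2-d}J(h_k)$.

Since $h_k\wedge h_l=2^{-|k-l|/2}\sqrt{h_kh_l}$, all real numbers $t_k$ satisfy

$$\sum_{k,l}t_kt_l\,(h_k\wedge h_l)\le C\sum_kt_k^2h_k. \tag{7.4}$$

Apply Lemma 7.1, integrate over $r_1$, and use the Cauchy–Schwarz inequality in the other variables. With (7.4), this gives

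$$\int2^n|\zeta|^2d\Pi\le C\sum_{k,l}\theta_k\theta_l\,\|\Gamma_k\|\,\|\Gamma_l\|\,(h_k\wedge h_l)\le C\sum_k\theta_k^2h_k^{2s+3-d}J(h_k).$$

The last sum equals $\sum_k\theta_k^2h_k^{2s}/\omega(h_k)$.

The other term of (7.3) is a constant times $\int\phi_\theta'(y)^2dy$. We have $|\phi_\theta'(y)|\le C\sum_k\theta_kh_k^s\,1[|y|<h_k]$, so (7.4) bounds this term by $C\sum_k\theta_k^2h_k^{2s+1}$. Finally, $h_k\le C/\omega(h_k)$ because $d\ge2$. ∎

**Theorem 7.3.** Let $s>1$ and $L\ge L_0(s)$. Uniformly in $T\ge32$ and $\lambda\ge1$,

$$R(T,\lambda)\asymp T^{-1}+\lambda^{-2s}\Phi_s(T),$$

where $\Phi_s$ is given by (1.2).

**Proof.** In view of Theorem 4.3 and Proposition 5.3, it remains to show that $R\ge c\lambda^{-2s}\Phi_s(T)$ when $s\le5/2$. Let $\bar k$ be the largest $k$ with $h_k\ge h_T$. Put

$$\Omega=\sum_{k=0}^{\bar k}\omega(h_k),\qquad\theta_k=\frac{c_1\,\omega(h_k)}{h_k^s\sqrt{T\Omega}}.$$

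By (2.4), $\theta_k^2\le c_1^2\,\omega(h_k)/(Th_k^{2s})\le Cc_1^2$. By Proposition 7.2, $H^2\le Cc_1^2/T$. So for a small constant $c_1$ we have $\theta_k\le1$ and $H^2\le1/(4T)$.

The difference (7.2) equals $c_0c_1\lambda^{-s}\sqrt{\Omega/T}$, and $\Omega\asymp T\Phi_s(T)$ by (2.3). Lemma 5.1 gives the result. ∎

**Corollary 7.4.** Let $s>1$, $L\ge L_0(s)$ and $T\to\infty$.

(i) For fixed $\lambda\ge1$, $R/R^\circ\to0$ if and only if $s\ge3/2$, and $R=O(1/T)$ if and only if $s>5/2$.

(ii) For $\lambda=\lambda_T\ge1$, $R^\circ=O(1/T)$ if and only if $T^{1/(2s)}=O(\lambda_T)$, and $R=O(1/T)$ if and only if $\{T\Phi_s(T)\}^{1/(2s)}=O(\lambda_T)$.

**Proof.** Compare Theorems 6.1 and 7.3. ∎

## 8. The sampling times have a minimal spacing

The next result covers periodic sampling and instruments with a dead time.

**Theorem 8.1.** Let $s>1$, $L\ge L_0(s)$ and $\Delta>0$. Suppose that the sampling times are independent of $X$ and at least $\Delta$ apart. Then every estimator based on the times and values in $[0,T]$ satisfies

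$$\sup_{X\in\mathcal C(s,L)}E(\tilde f-f(x))^2\ge c_\Delta T^{-2s/(2s+1)},$$

where $c_\Delta>0$ depends only on $s$, $L$ and $\Delta$.

**Proof.** Let $w=\min(1,\Delta/3)$ and $h\le w/2$. Put $b=c_0\psi_{1,h}$ and $\eta=c_0\xi\psi_{0,w}+\theta b$, where $\xi$ has density $q$ and $\theta\in\{0,1\}$. We follow the proof of Lemma 5.1, conditioning now on all the sampling times.

In a given window, only a sampling time $t$ within distance $w$ of the centre can be informative, and there is at most one such time. The observed value $y=g^{-1}(t)$ has the same law outside $(-h,h)$ under both hypotheses. On $(-h,h)$ its density is

$$\frac{1+\theta b'(y)}{c_0w^{s+1}}\;q\Big(\frac{t-y-\theta b(y)}{c_0w^{s+1}}\Big).$$

Since $\sqrt q$ is bounded and Lipschitz, $H^2\le C_\Delta\int(b^2+b'^2)\le C_\Delta h^{2s+1}$, uniformly in $t$. Also $\eta'(0)=\theta c_0h^s$. Take $h$ to be a small multiple of $T^{-1/(2s+1)}$. ∎

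## 9. Remarks

**Remarks 9.1.** The first bound in Theorem 4.3 holds path by path. Like the comparison in Section 4 of Prakasa Rao (1990), it needs no mixing condition. In the analysis of (4.2), condition (A3) serves only to control the continuous-record estimator $f_T^*$.

**Remarks 9.2.** The class $\mathcal C(s,L)$ guarantees a density only near $x$, and the pulse trains of Section 5 have an atom at their resting level. Conditions (A1) and (A2) exclude nondegenerate Gaussian processes. For differentiable Gaussian processes, slow crossings already put a logarithmic factor into the variance of the continuous-record kernel estimator (Sköld and Hössjer (1999)). We have not determined the minimax risk when slow crossings are allowed, or when the times or values are measured with error.
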